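# Particle filtering with clipped weights: sharp thresholds for tracking a switching signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle filters represent posterior distributions by weighted random samples. One remedy for weight degeneracy is to clip the $N_c$ largest of the $N$ weights. For bounded likelihoods, the resulting filter is known to converge over any finite horizon when $N_c/N\to0$. In this paper we determine how far that result extends to an infinite horizon for a signal that switches between two regimes and is observed in Gaussian noise, with multinomial resampling at every step. For a two-valued signal the critical value of $N_c$ is $(\log N)^2/(8\log(1/q))$, where $q$ is the probability that an observation has the sign of the signal. If the signal also fluctuates uniformly within each regime, it is $N^{1/\kappa}$, with an explicit exponent $\kappa$ that can be arbitrarily large. A fixed margin below the threshold, the mean error vanishes polynomially in $N$, uniformly over time and over the switching probabilities. A fixed margin above it, with $N_c/N\to0$ and switching probabilities that vanish but are not summable, the long-run error is asymptotically no better than that of a blind guess. Finally, we show that another clipping level gives the same guarantee on the effective sample size and restores uniform convergence in these models for $N_c\le N^\gamma$, $\gamma<1$.**

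## I. Introduction

Particle filters (PFs) track the hidden state of a dynamical system with $N$ random samples, which are propagated, weighted by their likelihood and resampled [1]. They perform poorly when a few importance weights (IWs) carry almost all the mass.

Nonlinear importance sampling [2] counters this degeneracy by replacing the IWs with transformed importance weights (TIWs). Míguez and Koblents [3] built the idea into the sequential importance resampling (SIR) filter. Their ClipSIR algorithm lowers the $N_c$ largest weights to the $N_c$-th largest. For bounded positive likelihoods, they showed that it converges over any finite horizon if $N_c/N\to0$, and they used $N_c=\lceil N^{1/3}\rceil$ in simulations. For a single importance sampling step with bounded weights, $N_c\le\sqrt N$ even preserves the Monte Carlo rate [4]. Related modifications of the weights are studied in [5], [6].

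Filters are meant to run indefinitely, and the standard SIR filter converges uniformly over time under various mixing or stability assumptions [7], [8], [9], [10]. It is natural to expect that clipping a vanishing fraction of the weights preserves this property.

We show that it does not, and we locate the threshold for a family of two-regime signals in Gaussian noise. Errors are averaged over data generated by the model, and resampling takes place at every step, as in the analysis of [3]. With multinomial resampling, the SIR filter converges uniformly over time on the whole family. ClipSIR does so below a threshold on $N_c$, which is of order $(\log N)^2$ for a two-valued signal and equals $N^{1/\kappa}$ for a signal with a density. Above the threshold, ClipSIR with $N_c=o(N)$ stops following the signal once switches become rare. The choice $N_c=\lceil N^{1/3}\rceil$ fails in an explicit model that meets all the assumptions of [3]. With systematic resampling and a two-valued signal, $N_c=2$ already fails. We know of no earlier lower bound of this kind for clipping.

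The reason is that a group of fewer than $N_c$ particles can be penalized by an observation, but its weights can never exceed the largest weight outside the group. After a switch, the first correct particles must therefore multiply against a negative drift.

Rare switches are a known difficulty for PFs [11]. Our treatment borrows the viewpoint of fixation probabilities in population genetics [12], and $\kappa$ is the Cramér exponent that governs the maximum of a subcritical branching process in a random environment [13]. The use of relative entropy to control filtering errors follows [14]. The proofs do not rely on results from these works.

Section II describes the model and the ClipSIR algorithm. Section III introduces a modified algorithm and proves the lower and upper bounds. Section IV works out an example, and Section V concludes.

## II. Background

### A. A state space Markov model with two regimes

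Fix $\sigma>0$, $\eta\in[0,\frac12]$ and switching probabilities $p_t\in[0,\frac12]$, $t\ge1$. The regime $S_t\in\{-1,1\}$ is a Markov chain with $S_0=1$ that changes sign at time $t$ with probability $p_t$. The state and the observation are

$$X_t=S_t(1+\eta U_t),\qquad Y_t=X_t+\sigma Z_t. \tag{1}$$

The $U_t$ are uniform on $[-1,1]$ and the $Z_t$ are standard Gaussian. They are independent of each other and of the regimes.

Since $S_t$ is the sign of $X_t$, the state is Markov. For $\eta=0$ it is a random telegraph signal. For $\eta>0$ the prior and the transition kernels have densities, as assumed in [3].

Let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$, and write $(f,\pi)=\int f\,d\pi$. The likelihood $g(y|x)$ is the Gaussian density with mean $x$ and variance $\sigma^2$. We also define

$$g_\pm(y)=E\,g\big(y\,|\pm(1+\eta U_1)\big),\qquad L(y)=\frac{g_+(y)}{g_-(y)},\qquad \Gamma(y)=\sup_{|x|,|x'|\le3/2}\frac{g(y|x)}{g(y|x')}.$$

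Thus $g_\pm$ is the density of $Y_t$ given $S_t=\pm1$. The function $\Gamma$ grows at most exponentially, so it has finite moments of all orders under both densities.

### B. Particle filtering with clipped weights

The ClipSIR algorithm [3], with resampling at every step, runs as follows.

**Initialization.** Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from the law of $X_0$.

**Recursive update.** At time $t\ge1$:

1) Propagate each $x_{t-1}^{(i)}$ independently through the transition kernel to obtain $\bar x_t^{(i)}$.
2) Compute the IWs $\hat w_t^{(i)}=g(Y_t|\bar x_t^{(i)})$. Let $\omega_t$ be the $N_c$-th largest of them, counted with multiplicity, and set
$$\breve w_t^{(i)}=\min\{\hat w_t^{(i)},\omega_t\},\qquad \bar w_t^{(i)}=\breve w_t^{(i)}\Big/\sum_j\breve w_t^{(j)}.$$
3) Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $\sum_i\bar w_t^{(i)}\delta_{\bar x_t^{(i)}}$.

The case $N_c=1$ is the SIR filter. In general $\bar w_t^{(i)}\le1/N_c$, so the effective sample size $1/\sum_i(\bar w_t^{(i)})^2$ is at least $N_c$.

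Let $\pi_t^N=\frac1N\sum_i\delta_{x_t^{(i)}}$. We measure the error by

$$e_t^N(f)=E\big|(f,\pi_t^N)-(f,\pi_t)\big|,$$

where the expectation covers the signal, the observations and the particles. If $N_c/N\to0$, then [3, Theorem 1] gives $e_t^N(f)\to0$ for each fixed $t$ and bounded $f$. Our lower bounds concern the indicator $f_+$ of $(0,\infty)$. For this function, the constant estimate $\frac12$ has error at most $\frac12$.

## III. Time-uniform convergence with transformed weights

Throughout, $N_c$ is a function of $N$. Positive constants $c,C$ may depend on this function and on $\sigma,\eta$, but not on $N$, $t$ or the switching probabilities. We write $u\wedge v=\min\{u,v\}$.

### A. Modified SIR algorithm

Alongside ClipSIR we analyze a variant, which we call CapSIR. The only change is that the level in step 2) becomes

$$\omega_t=\max\Big\{\omega\le\max_i\hat w_t^{(i)}:\ N_c\,\omega\le\sum_j\big(\hat w_t^{(j)}\wedge\omega\big)\Big\}.$$

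This is close to truncated importance sampling [5], and the same level appears in the resampling scheme of [15].

Again $\bar w_t^{(i)}\le1/N_c$. The $N_c$-th largest IW belongs to the set above, so both algorithms change fewer than $N_c$ weights. However, CapSIR changes none when $\Gamma(Y_t)\le N/N_c$.

### B. The weight of a minority

Suppose that exactly $k$ of the particles $\bar x_t^{(i)}$ are positive. Given their signs, the magnitudes of the particles are i.i.d. and independent of $Y_t$. Let $a$ be the total normalized TIW of the positive particles, and let $K'$ be the number of positive particles among the $\bar x_{t+1}^{(i)}$. Conditionally on $a$, and with $p=p_{t+1}$,

$$K'\sim\mathrm{Bin}(N,\alpha),\qquad \alpha=a+p(1-2a). \tag{2}$$

Note that $p\le\alpha\le1-p$ and $a\wedge\frac12\le\alpha\le a+p$. The TIWs lie between the smallest and the largest IW, so $k/\Gamma\le Na\le k\Gamma$, where $\Gamma=\Gamma(Y_t)$.

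Let $G(y)=\max_{|u|\le1}g(y\,|-(1+\eta u))$ be the largest weight that a negative particle can have, and define

$$m(y)=\frac{E\big[g(y|1+\eta U_1)\wedge G(y)\big]}{g_-(y)},\qquad \hat m=\frac1{k\,g_-(y)}\sum_{i:\,\bar x_t^{(i)}>0}\big(\hat w_t^{(i)}\wedge G(y)\big).$$

Given $Y_t=y$, the variable $\hat m$ is an average of $k$ i.i.d. terms that are bounded by $\Gamma(y)$ and have mean $m(y)$.

**Lemma 1:** *Consider ClipSIR with $Y_t=y$ fixed. Let $N\to\infty$ with $k\ge1$, $k/N\to0$ and $N_c/N\to0$. Then $Na/k\ge\hat m-o_P(1)$. If also $k<N_c$, then $Na/k=\hat m+o_P(1)$.*

*Proof:* All but $o(N)$ of the TIWs are unchanged weights of negative particles. Hence $\frac1N\sum_i\breve w_t^{(i)}\to g_-(y)$ in probability. For every $\epsilon>0$, a negative particle has weight above $G(y)-\epsilon$ with positive probability. Since $N_c/N\to0$, it follows that $\omega_t\ge G(y)-o_P(1)$. If $k<N_c$, then fewer than $N_c$ weights exceed $G(y)$, so $\omega_t\le G(y)$. Both claims follow. ∎

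For $\eta=0$ we also use two exact facts about ClipSIR. If $k<N_c$, then $a\le k/N$, with equality when $y\ge0$. If $k\ge N_c$ and $y\ge0$, no weight is changed.

Now let

$$\varphi(\theta)=\int m(y)^\theta g_+(y)\,dy,\qquad\theta\ge0.$$

This function is finite and strictly convex, with $\varphi(0)=1$. We have $g(y|x)=e^{2xy/\sigma^2}g(y|-x)$, and $g(y|-x)\le G(y)$ for $x\in[1-\eta,1+\eta]$. Therefore $m=L<1$ on $y<0$. On $y>0$ we have $L>1$, with $m=1$ if $\eta=0$ and $m>1$ if $\eta>0$. In particular $(m^\theta-1)(g_+-g_-)\ge0$, so that

$$E[m(Y_t)^\theta\mid S_t]\le\varphi(\theta)\quad\text{for either value of }S_t. \tag{3}$$

If $\eta=0$, then $\varphi(1)<1$. In this case we put $q=\Phi(1/\sigma)$, where $\Phi$ is the standard Gaussian distribution function, and $\lambda_*=\sqrt{8\log(1/q)}$.

If $\eta>0$, then $\varphi(\theta)\to\infty$, and we put $\kappa=\inf\{\theta\ge1:\varphi(\theta)>1\}$. By strict convexity, $\varphi>1$ on $(\kappa,\infty)$. When $\kappa>1$ we also have $\varphi<1$ on $(0,\kappa)$.

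The two cases are combined in the function

$$b(k)=\begin{cases}\lambda_*\sqrt k,&\eta=0,\\ \kappa\log k,&\eta>0.\end{cases}$$

The next two subsections show that the threshold is $b(N_c)=\log N$.

### C. Lower bounds

**Theorem 1:** *Consider ClipSIR in model (1). Assume that $N_c/N\to0$ and $\liminf_N b(N_c)/\log N>1$. Then there exist $\delta>0$ and $\epsilon_N\to0$ such that the following hold for all large $N$.*

*(a) If $p_t\to0$ and $\sum_tp_t=\infty$, then $\liminf_{t\to\infty}e_t^N(f_+)\ge\frac12-\epsilon_N$.*

*(b) If $p_t=p\in(0,1/N]$ for all $t$, then $e_t^N(f_+)\ge\frac12-\epsilon_N$ whenever $\log N\le pt\le N^\delta$.*

*Proof:* If $\eta=0$, let $h(k)=e^{\lambda\sqrt k}$ with $0<\lambda<\lambda_*$. If $\eta>0$, the hypothesis forces $\kappa>1$, and we let $h(k)=k^\theta$ with $1<\theta<\kappa$. We choose $\lambda$ or $\theta$ close enough to its critical value that $h(N_c)-h(0)\ge N^{1+2\delta}$ for some $\delta>0$ and all large $N$.

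There are four steps. The first two concern the transition (2) with $k<N_c$, $Np\le1$ and either value of $S_t$.

*Step 1: drift of a large minority.* We claim that there is a $k_0$ such that $Eh(K')\le h(k)$ whenever $k_0\le k<N_c$. It suffices to show that $\limsup Eh(K')/h(k)<1$ along every sequence of parameters with $k\to\infty$.

Let $\eta>0$. By Lemma 1, $K'/k\to m(Y_t)$ in probability. Since $N\alpha\le k\Gamma+1$, all moments of $K'/k$ are bounded. By (3), the upper limit is at most $\varphi(\theta)<1$.

Let $\eta=0$ and $u=\lambda/(2\sqrt k)$. Concavity gives $\lambda(\sqrt{K'}-\sqrt k)\le u(K'-k)$, whence

$$E\big[h(K')/h(k)\,\big|\,Y_t\big]\le\exp\{N\alpha(e^u-1)-uk\}.$$

Since $N\alpha\le k+1$, the right side is at most $e^{\lambda^2/8}+o(1)$, uniformly in $Y_t$. If $Y_t<0$, then $N\alpha/k\to m(Y_t)<1$ and the right side tends to $0$. As $P(Y_t\ge0\mid S_t)\le q$, the upper limit is at most $qe^{\lambda^2/8}<1$.

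*Step 2: a Lyapunov function.* Put $\rho=(1+\varphi(1))/2<1$. Lemma 1, (3) and dominated convergence give, for large $N$ and all $k<N_c$,

$$E[Na]\le\rho k,\qquad EK'\le\rho k+Np. \tag{4}$$

The bounds on $N\alpha$ in Step 1 show that $Eh(K')\le C_0$ for $1\le k<k_0$, where $C_0$ is a constant. For $k=0$ we have $P(K'=j)\le(Np)^j/j!$, so $Eh(K')-h(0)\le CNp$. Define

$$F(k)=h(k)-h(0)+\frac{C_0}{1-\rho}\,k.$$

Treating $k=0$, $1\le k<k_0$ and $k\ge k_0$ separately, we obtain

$$EF(K')\le F(k)+CNp\qquad\text{for all }k<N_c. \tag{5}$$

*Step 3: the majority persists.* Call the particles *unanimous* at time $s$ if all the $\bar x_s^{(i)}$ have the same sign $V$. This includes $s=0$, with $\bar x_0^{(i)}=x_0^{(i)}$. Condition on a history that is unanimous at time $s$, and suppose that

$$Np_r\le1\ \text{ for }r>s,\qquad \log N\le\sum_{r=s+1}^tp_r\le N^\delta. \tag{6}$$

Let $J_r$ count the $\bar x_r^{(i)}$ of sign $-V$, and let $\tau$ be the first $r>s$ with $J_r\ge N_c$. By symmetry (5) applies to $J_r$, and $F(J_s)=0$. Optional stopping yields

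$$P(\tau\le t)\le CN^{1+\delta}/F(N_c)\le CN^{-\delta}.$$

Together with (4), this gives

$$E\big|(f_+,\pi_t^N)-f_+(V)\big|\le CN^{-\delta}+N_c/N.$$

Meanwhile the signal forgets its regime:

$$P(S_t\ne V)\ge\frac12\Big(1-\prod_{r=s+1}^t(1-2p_r)\Big)\ge\frac12(1-N^{-2}).$$

Let $u_s$ be the probability that the particles are not unanimous at time $s$. Removing the conditioning and using the triangle inequality, we get

$$e_t^N(f_+)\ge(1-u_s)\Big(\frac{1-N^{-2}}2-CN^{-\delta}-\frac{N_c}N\Big)-E\big|(f_+,\pi_t)-f_+(X_t)\big|. \tag{7}$$

*Step 4: conclusion.* With $z=(f_+,\pi_t)$, the last expectation in (7) equals $2E[z(1-z)]$. This is at most twice the error probability of any estimator of $S_t$ based on $Y_{1:t}$. Using the sign of the sum of the last $n\le t$ observations, and $|X_r|\ge\frac12$, we find

$$E\big|(f_+,\pi_t)-f_+(X_t)\big|\le2\sum_{r=t-n+1}^tp_r+2e^{-n/(8\sigma^2)}. \tag{8}$$

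Part (b) follows by taking $s=0$ and $n=\lceil\sqrt N\rceil$.

For part (a), fix $N$ and let $s$ be the largest time with $\sum_{r=s+1}^tp_r\ge\log N$. As $t\to\infty$, we have $s\to\infty$ and (6) eventually holds. Resampling produces a single sign with probability at least $2^{-N}$, so

$$u_{r+1}\le(1-2^{-N})u_r+Np_{r+1}.$$

Hence $u_s\to0$. The left side of (8) also tends to $0$, as is seen by letting first $t$ and then $n$ tend to infinity. Now (7) gives the claim. ∎

The effective sample size does not reveal this failure. For $\eta=0$ it exceeds $N-N_c$ as long as $J_r<N_c$.

When $\eta=0$, a minority can grow only through resampling noise and new switches of particles. A resampling scheme with less noise therefore makes matters worse.

**Proposition 1:** *Let $\eta=0$, $p_t\to0$ and $\sum_tp_t=\infty$. Replace step 3) of ClipSIR by a scheme that returns $N$ particles and gives particle $i$ at most $\lceil N\bar w_t^{(i)}\rceil$ copies, with mean $N\bar w_t^{(i)}$. Systematic resampling is such a scheme. Then $\liminf_{t\to\infty}e_t^N(f_+)\ge\frac12$ for every $N$ and every $N_c$ with $2\le N_c\le N/2$.*

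*Proof:* Fix $N$. Some sign is shared by at least $N_c$ particles. With probability bounded away from zero, the observation favors that sign so strongly that the other has total weight at most $1/(2N)$. The other sign then has no copies with probability at least $\frac12$. As before, this gives $u_s\to0$.

Fix $A>0$ and let $s$ be the largest time with $\sum_{r=s+1}^tp_r\ge A$. Condition on unanimity at time $s$. Let $\tau$ now be the first $r>s$ with $J_r\ge2$, and put $v_r=P(J_r=1,\tau>r)$.

A lone particle of sign $-V$ has normalized TIW at most $1/N$, and strictly less when the observation has sign $V$. It therefore has at most one copy, and it has one with probability at most some $\rho<1$. Thus

$$v_{r+1}\le\rho v_r+Np_{r+1},\qquad P(\tau=r+1)\le v_rNp_{r+1}+(Np_{r+1})^2.$$

With $\bar p=\sup_{r>s}p_r$, we get $v_r\le N\bar p/(1-\rho)$ and $P(\tau\le t)\le2N^2\bar p(A+1)/(1-\rho)$. Both bounds vanish as $t\to\infty$, so $P(J_t=0)\to1$. The argument for (7) and (8) gives $\liminf_te_t^N(f_+)\ge\frac12(1-e^{-2A})$, and $A$ is arbitrary. ∎

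### D. Asymptotic convergence

We return to multinomial resampling. The next result shows that the threshold in Theorem 1 is sharp and that CapSIR is not subject to it.

**Theorem 2:** *In model (1), consider either ClipSIR with $\limsup_N b(N_c)/\log N<1$, or CapSIR with $N_c\le N^\gamma$ for some $\gamma<1$. Then there are $c,C>0$ such that, for all $N$, all switching probabilities $p_t\in[0,\frac12]$ and all bounded measurable $f$,*

$$\sup_{t\ge1}e_t^N(f)\le C\|f\|_\infty N^{-c}.$$

*In particular, the bound holds for the SIR filter.*

*Proof:* We may assume that $N$ is large. Let $K_t$ be the number of *correct* particles $\bar x_t^{(i)}$, meaning those of sign $S_t$, with $K_0=N$. By symmetry, a transition of $K_t$ without a switch of the regime is distributed as (2) with $Y_t\sim g_+$. Steps 1 and 2 study that transition. Step 3 shows that $K_t$ is rarely small, and Steps 4 and 5 deduce the error bound.

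We first choose a constant $B\ge4$ and a new function $h$, according to the case.

- **(A) ClipSIR, $\eta>0$.** Let $h(k)=k^\theta$ with $\theta>\kappa$. Take $B$ such that $\int(m\wedge B)^\theta g_+\,dy>1$.
- **(B) CapSIR.** Let $B=4$ and $h(k)=k^\theta$, with $\theta\ge1$ such that $\int_0^\infty(L\wedge2)^\theta g_+\,dy>1$.
- **(C) ClipSIR, $\eta=0$.** Let $h(k)=k^\theta\exp\{\lambda(\sqrt k\wedge(\sqrt{N_c}+B))\}$, with $\theta$ as in (B) and $\lambda>\lambda_*$. Take $B$ such that $q\,Ee^{\lambda((Z_1/2)\wedge B)}>1$.

In all cases $h(k)/k$ is nondecreasing and at least $1$ for $k\ge1$.

Next, choose $M=N^\mu$ and $M'=N^{\mu'}$, with $0<\mu<\mu'<1$, and $\delta>0$ such that

$$h(BM')\le N^{1-2\delta},\qquad M\ge N^{2\delta},\qquad M'\ge N^{2\delta}M. \tag{9}$$

We also require $N_c\le N^{-\delta}M$ for ClipSIR and $N_c\le N^{1-\delta}$ for CapSIR. These choices are possible. In case (A), $N_c\le N^\gamma$ for some $0<\gamma<1/\kappa$, and we take $\theta<1/\gamma$ and $\gamma<\mu<\mu'<1/\theta$. In cases (B) and (C) we take $\mu'$ small, and in (C) we take $\lambda$ close to $\lambda_*$.

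*Step 1: a small correct group can grow.* We claim that there are $\beta>1$ and $k_0\ge1$ such that, for all $p\le\frac12$,

$$Eh(K'\wedge BM')\ge\beta h(k)\qquad\text{for }k_0\le k<M'. \tag{10}$$

Take any sequence of parameters with $k\to\infty$ and $k<M'$. For fixed $Y_t=y$ we have $a\to0$, so eventually $\alpha\ge a$. Since $h$ is increasing, we may assume that $K'\sim\mathrm{Bin}(N,a)$. After passing to a subsequence, one of the following applies.

- In case (A), Lemma 1 gives $K'/k\ge m(y)-o_P(1)$.
- In case (B), and in case (C) with $k\ge N_c$, eventually no weight is changed when $y>0$. Then $K'/k\to L(y)>1$ in probability, and the exponential factor in (C) does not decrease.
- In case (C) with $k<N_c$, we have $a=k/N$ when $y\ge0$, an event of probability $q$. Then $K'/k\to1$, and $\sqrt{K'}-\sqrt k$ converges in law to $Z_1/2$.

By Fatou's lemma, the lower limit of $Eh(K'\wedge BM')/h(k)$ is at least one of the three numbers that were made larger than $1$ in (A)–(C). This proves (10).

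For $k\ge1$ we have $\alpha\ge(N\Gamma)^{-1}$, and hence $P(K'>k_0)\ge c_0$ for a constant $c_0>0$. Put $\epsilon=(c_0\wedge(\beta-1))/\beta$ and

$$H(k)=\big(h(k\wedge BM')-h(k_0)\big)_++\epsilon\,\mathbf 1\{k\ge1\}.$$

Then $EH(K')\ge\beta H(k)$ for every $k<M'$. For $k\ge k_0$ this follows from (10), because $\beta h(k)-h(k_0)\ge\beta H(k)$. For $1\le k<k_0$ it follows from $H(k_0+1)\ge1$. For $k=0$ it is trivial.

Moreover, $H(k)\ge(\epsilon/k_0)(k\wedge4M')$, and $K'$ stochastically dominates $\mathrm{Bin}(N,p)$. The inequality $x\wedge v\ge x-x^2/(4v)$ then gives $EH(K')\ge cNp$ whenever $Np\le2M'$. Averaging the two lower bounds, with weights $1/\beta$ and $1-1/\beta$, yields

$$EH(K')\ge H(k)+cNp\qquad\text{for }k<M',\ Np\le2M'. \tag{11}$$

*Step 2: a large correct group persists.* Let $M\le k<N$. Denote by $W_+$ and $W_-$ the average IWs of the correct and the incorrect particles, and by $\breve W_\pm$ the corresponding averages of the unnormalized TIWs. Then

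$$\frac{1-a}a=\frac{N-k}{kL}\,\Lambda,\qquad \Lambda=\frac{\breve W_-}{g_-}\cdot\frac{g_+}{\breve W_+},$$

where the functions are evaluated at $Y_t$.

The loss $(W_+-\breve W_+)/g_+$ is at most $\Gamma N_c/M$ for ClipSIR, and at most $\Gamma\mathbf 1\{\Gamma>N/N_c\}$ for CapSIR. In both cases it is at most $\Gamma^2N^{-\delta}$. Since $\breve W_+\ge g_+/\Gamma$ and $\breve W_-\le W_-$,

$$\Lambda\le\frac{W_-}{g_-}\Big(1+\Gamma\Big|\frac{W_+}{g_+}-1\Big|+\Gamma^3N^{-\delta}\Big).$$

Given $Y_t$, the averages $W_\pm$ are independent with means $g_\pm$, and $W_+/g_+$ has standard deviation at most $\Gamma/\sqrt M$. Therefore

$$E[\Lambda\mid Y_t]\le1+2\Gamma^3N^{-\delta}. \tag{12}$$

For $k=N$ we have $a=1$, and we set $\Lambda=1$.

Let $Q(k)=(N-k)/(k+1)$ and $\vartheta=1/(2-\mu)\in(\frac12,1)$. The identity $\binom NjQ(j)=\binom N{j+1}$ gives

$$E[Q(K')\mid a]\le\frac{1-\alpha}\alpha\le\frac{1-a}a+2p.$$

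The second inequality is clear for $a\le\frac12$. For $a>\frac12$ it follows from $1/\alpha-1/a=p(2a-1)/(a\alpha)$ and $\alpha\ge\frac12$.

Now $EL^{-\vartheta}=\int g_+^{1-\vartheta}g_-^\vartheta\,dy<1$. Jensen's inequality and (12) thus provide a constant $\rho<1$ with

$$EQ(K')^\vartheta\le\rho\,Q(k)^\vartheta+(2p)^\vartheta.$$

If $k<N$, we use $Q(k)\ge1/N$ and $(2p)^\vartheta\le(1-\rho)N^{-\vartheta}+CpN^{1-\vartheta}$. If $k=N$, we use instead $Q^\vartheta\le N^{1-\vartheta}Q$ and $EQ(K')\le2p$. In both cases,

$$EQ(K')^\vartheta\le Q(k)^\vartheta+CpN^{1-\vartheta}\qquad\text{for }k\ge M. \tag{13}$$

*Step 3: correct particles are rarely scarce.* We show that

$$\sup_tP(K_t<M)\le CN^{-\delta}. \tag{14}$$

Fix $t$. Let $s$ be the largest time in $\{1,\dots,t\}$ with $\sum_{r=s}^tp_r\ge N^{-\delta}$, or $s=0$ if there is none. Then $\sum_{r=s+1}^tp_r<N^{-\delta}$. At a cost of $N^{-\delta}$ in probability, we may condition on $S_s=\dots=S_t$. This event is independent of the history up to time $s$.

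Let $\tau$ be the first $r\ge s$ with $K_r\ge M'$. If $s=0$, then $\tau=0$. Otherwise, note that $K_r$ dominates $\mathrm{Bin}(N,p_r)$ whether or not the regime switches at time $r$. So if $Np_r>2M'$ for some $r\in[s,t]$, the Chernoff bound gives $P(\tau>t)\le e^{-M'/4}$. If there is no such $r$, then $EH(K_s)\ge cNp_s$, and optional stopping in (11) gives

$$N^{1-2\delta}\ge EH(K_{\tau\wedge t})\ge cN\,P(\tau>t)\sum_{r=s}^tp_r\ge cN^{1-\delta}P(\tau>t).$$

Thus $P(\tau>t)\le CN^{-\delta}$ in every case.

We have $Q(K_\tau)\le N/M'$, whereas $Q(k)\ge N/(4M)$ for $k<M$. By optional stopping in (13), the probability that $K_r<M$ for some $\tau<r\le t$ is at most

$$\Big(\frac{4M}N\Big)^\vartheta\Big[\Big(\frac N{M'}\Big)^\vartheta+CN^{1-\vartheta-\delta}\Big]\le CN^{-\delta},$$

by (9) and the choice of $\vartheta$. This proves (14).

*Step 4: an entropy recursion.* Let $\xi_t$ be the law of $S_t$ given $Y_{1:t-1}$. Let $n_t(\pm)$ count the particles $\bar x_t^{(i)}$ of each sign, and put

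$$\nu_t=\frac{n_t+1}{N+2},\qquad d_t=|\xi_t(+)-\nu_t(+)|,\qquad \ell=1+\log(N+2).$$

The algorithm depends on the signal only through the observations, so conditioning on its variables does not change the posterior laws of the regime. Hence the mean relative entropy can be written as

$$D_t:=E\,\mathrm{KL}(\xi_t\|\nu_t)=E\log\frac{\xi_t(S_t)}{\nu_t(S_t)}.$$

We pass from $D_t$ to $D_{t+1}$ by four operations.

(i) Apply Bayes' rule with likelihoods $g_\pm(Y_t)$ to both laws, and call the second result $\hat\nu_t$. By the chain rule, the mean relative entropy drops by the mean relative entropy between the two predictive laws of $Y_t$. Their total variation distance is $\frac12d_t\int|g_+-g_-|\,dy$. By Pinsker's inequality, the drop is at least $cEd_t^2$.

(ii) Replace $\hat\nu_t$ by $\tilde\nu_t=(Na_t+1)/(N+2)$, where $a_t(\pm)$ is the total normalized TIW of each sign. The cost is $E\log[\hat\nu_t(S_t)/\tilde\nu_t(S_t)]$. On $\{K_t<M\}$ the logarithm is at most $\ell$. On $\{K_t=k\ge M\}$, with $z=(N-k)/(kL)$ in the notation of Step 2,

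$$\frac{\hat\nu_t(S_t)}{\tilde\nu_t(S_t)}\le\Big(1+\frac1M\Big)\Big(1+\frac2N\Big)\frac{1+z\Lambda}{1+z}.$$

By (12) and (14), the cost is at most $C\ell N^{-\delta}$.

(iii) Apply the transition matrix of the regime to both laws. This does not increase the relative entropy. The first law becomes $\xi_{t+1}$. The second gives mass $(N\alpha'+1)/(N+2)$ to $S_{t+1}$, where $K_{t+1}$ is conditionally $\mathrm{Bin}(N,\alpha')$.

(iv) Replace the second law by $\nu_{t+1}$, at the cost $E\log[(N\alpha'+1)/(K_{t+1}+1)]$. If $N\alpha'\ge M/2$, the conditional cost is at most $2/M$, by Jensen's inequality and $E[(K_{t+1}+1)^{-1}\mid\alpha']\le1/(N\alpha')$. Otherwise it is at most $\ell$, and Markov's inequality gives $P(N\alpha'<M/2)\le2P(K_{t+1}<M)$. The cost is again at most $C\ell N^{-\delta}$.

Since $\nu_t\ge1/(N+2)$, we have $\mathrm{KL}(\xi_t\|\nu_t)\le\ell d_t$. Combining the four operations,

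$$D_{t+1}\le D_t-c(D_t/\ell)^2+C\ell N^{-\delta}.$$

At time $0$ the regime is known and $\tilde\nu_0(S_0)=(N+1)/(N+2)$, so (iii) and (iv) give $D_1\le C\ell N^{-\delta}$. The recursion shows that $D_t$ cannot increase while it exceeds a constant multiple of $\ell^{3/2}N^{-\delta/2}$, and that it never increases by more than $C\ell N^{-\delta}$. Pinsker's inequality therefore gives

$$\sup_tEd_t^2\le\tfrac12\sup_tD_t\le C\ell^{3/2}N^{-\delta/2}. \tag{15}$$

*Step 5: bounded test functions.* Condition on the past, on $Y_t$ and on the signs of the $\bar x_t^{(i)}$. Their magnitudes are i.i.d. So the average of a bounded function $\psi$ over these particles differs from its integral under the exact predictive law of $X_t$ by at most $\|\psi\|_\infty(2d_t+3N^{-1/2})$ in mean.

Rescale the likelihood so that it takes values in $[1,\Gamma]$ on $[-\frac32,\frac32]$, and apply this bound to $g$ and $fg$ on that interval. The transformation changes fewer than $N_c$ weights, and resampling adds an error of at most $\|f\|_\infty N^{-1/2}$. Hence

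$$e_t^N(f)\le\|f\|_\infty\,E\Big[2\Gamma(Y_t)\Big(2d_t+\frac3{\sqrt N}+\frac{N_c}N\Big)+\frac1{\sqrt N}\Big].$$

The Cauchy–Schwarz inequality and (15) complete the proof. ∎

## IV. Example

Take $\sigma=1$ and $p_t=1/(t+1)$, so that Theorem 1(a) applies. For $\eta=0$ we have $q=\Phi(1)\approx0.8413$, and the critical number of clipped weights is about $0.724(\log N)^2$.

Now let $\eta=0.01$. This model has densities and a bounded positive likelihood, and its IWs are almost surely distinct, as assumed in [3]. We check that $\kappa>3$.

For $y>0$, Jensen's inequality gives $m(y)\le G(y)/g_-(y)\le e^{\eta(y+1)}$. For $y<0$ we have $m(y)\le e^{2(1-\eta)y}$ and $g_+(y)\le0.245$. With $Y\sim g_+$, it follows that

$$\varphi(3)\le Ee^{0.03(Y+1)}-P(-1\le Y\le0)+\frac{0.245}{5.94}.$$

The first term is at most $e^{0.06075}<1.063$. The probability is at least $\Phi(-1.01)-\Phi(-1.99)>0.132$. Thus $\varphi(3)<0.973$, and so $\kappa>3$.

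Table I lists the consequences of Theorems 1 and 2 for these two models.

TABLE I. Behavior of $\sup_te_t^N(f_+)$ as $N\to\infty$.

| Algorithm | $N_c$ | $\eta=0$ | $\eta=0.01$ |
|---|---|---|---|
| SIR | $1$ | $\to0$ | $\to0$ |
| ClipSIR | $\lceil\log N\rceil$ | $\to0$ | $\to0$ |
| ClipSIR | $\lceil(\log N)^2\rceil$ | $\liminf\ge\frac12$ | $\to0$ |
| ClipSIR | $\lceil N^{1/3}\rceil$ or $\lfloor\sqrt N\rfloor$ | $\liminf\ge\frac12$ | $\liminf\ge\frac12$ |
| CapSIR | $\lceil N^{1/3}\rceil$ or $\lfloor\sqrt N\rfloor$ | $\to0$ | $\to0$ |

The exponent $\frac13$ is not special. For fixed $\sigma$ and $\theta>0$, dominated convergence shows that $\varphi(\theta)$ tends, as $\eta\to0$, to its value at $\eta=0$, which is less than $1$. Hence $\kappa\to\infty$. For every $\gamma\in(0,1)$ there is therefore a model with densities in which SIR converges uniformly over time and ClipSIR with $N_c=\lceil N^\gamma\rceil$ does not.

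## V. Conclusions

We have found how many weights a particle filter can clip and still track the switching signal (1) for all time. The condition $N_c/N\to0$ suffices over a finite horizon. Over an infinite one, the threshold is $(\log N)^2/(8\log(1/q))$ for a two-valued signal and $N^{1/\kappa}$ for a signal with a density. The loss comes from setting the clipping level by rank. Clipping only enough to keep every normalized weight at most $1/N_c$ preserves uniform convergence in these models for $N_c\le N^\gamma$, $\gamma<1$.

The analysis assumes resampling at every step. It leaves open the critical case $b(N_c)/\log N\to1$ and the best exponent in Theorem 2.
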